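# Continuous Choice of Approximately Efficient Solutions in Ordered Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a bounded convex set in a real Banach space depend continuously on a parameter, in the Hausdorff distance. We determine the closed convex cones for which a stable infimal point of the set can always be chosen continuously. They are also the cones for which Tanaka's ε-approximately efficient points can always be chosen continuously when the sets are open. For finite-dimensional parameter spaces, the condition is that the cone be fully regular. For separable metric parameter spaces, the cone must in addition have no *null system*, a configuration of unit vectors introduced here. In a superreflexive space the two requirements together mean that the cone has a bounded base, but in Tsirelson's space they hold without one. In a nonseparable Hilbert space, even ordinary efficient points of closed bounded convex sets cannot always be chosen continuously.

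**Key Words.** Vector optimization, approximately efficient solutions, infimal points, strict efficiency, continuous selections, fully regular cones, domination property.

## 1. Introduction

A vector optimization problem need not have an efficient point, and several substitutes have been proposed. Loridan [11] introduced ε-solutions, which may lie far from all efficient points. Tanaka [16] excluded such pathological points by requiring that every feasible improvement of a solution have norm at most ε. He took the efficient points of the closure, called infimal points, as the vector counterpart of the infimum. Under a compactness assumption on sections, he proved that they are limits of his approximate solutions.

The infimum in $\boldsymbol R$ has one more basic property: it depends continuously on the set. This suggests three questions. First, can an infimal point of a varying convex set be chosen continuously, in such a way that all feasible points near it are approximate solutions? Secondly, can the approximate solutions themselves be chosen continuously when the sets are open, so that no exact solution exists? Thirdly, does the number of parameters matter?

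We answer these questions for closed convex cones in arbitrary real Banach spaces and Hausdorff continuous families of bounded convex sets. The first question is understood in a form stable under perturbations of the set, and then the first two have the same answer.

- Over finite-dimensional metric spaces, a continuous choice always exists if and only if the cone is fully regular (Theorem 5.1).
- Over separable metric spaces, it always exists if and only if the cone is fully regular and has no null system (Theorem 5.2).

Thus the number of parameters does matter. For the positive cone of $\ell_2$ a choice exists over every finite-dimensional metric space, but it fails for a family over the Hilbert cube.

For closed sets, our stable infimal points are the strictly efficient points of Bednarczuk [1]; see also [3]. They serve in [1] to prove lower semicontinuity of the efficient set. This does not yield selections, since efficient sets are not convex. Daniilidis, De Bernardi and Miglierina [4] proved that strictly efficient points of closed bounded convex sets exist when the cone has a bounded base. For a single set, the role of full regularity is classical in substance [2, 10]. The parametric variational principles of Georgiev [7] and Veselý [17] concern scalar functions and correspond to the case of a bounded base, which is the easy case below. A dependence on dimension also occurs in general selection theory [13, 15]. As far as we know, neither characterization has been obtained before.

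Section 2 contains the terminology. In Section 3 we construct continuous selections, with a domination property. In Section 4 we construct families having none. The characterizations and examples follow in Section 5.

## 2. Stable Infimal Points and Null Systems

Throughout, $X$ is a real Banach space and $C$ is a closed convex cone in $X$. We write $x\le_C y$ if $y-x\in C$. The symbols $B_r(x)$, $U$ and $d_H$ denote the closed ball, the open unit ball and the Hausdorff distance. For $A\subset X$, put
$$\mathbf{Min}A=\{x\in A\mid A\cap(x-C)=\{x\}\},\qquad \mathbf{Inf}A=\mathbf{Min}(\mathbf{cl}A).$$

**Definition 2.1** ([16]). A point $x\in A$ is *ε-approximately efficient* if $A\cap(x-C)\subset B_\varepsilon(x)$. The set of these points is denoted by $\mathbf{proxmin}_C(A\mid\varepsilon)$.

**Definition 2.2.** For a nonempty bounded set $A$, a point $x\in\mathbf{cl}A$ and $\delta>0$, put
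$$D(A,x,\delta)=\{c\in C\mid \operatorname{dist}(x-c,A)<\delta\},\qquad r(A,x,\delta)=\sup\{\|c\|\mid c\in D(A,x,\delta)\}.$$
We call $x$ a *stable infimal point* of $A$ if $r(A,x,\delta)\to0$ as $\delta\to0$. The set of these points is denoted by $\mathbf{StInf}A$.

Clearly $\mathbf{StInf}A\subset\mathbf{Inf}A$. The next lemma follows from the convexity and the Lipschitz property of the distance function.

**Lemma 2.1.** *Let $x\in\mathbf{cl}A$ and $x'\in\mathbf{cl}A'$.*

(i) *If $A$ is convex, then $D(A,x,\delta)$ is convex and contains $0$, and $D(A,x,t\delta)\subset tD(A,x,\delta)$ for $t\ge1$.*

(ii) *If $a\in C$ and $d_H(A,A')+\|x-a-x'\|\le\eta$, then $a+D(A',x',\delta)\subset D(A,x,\delta+\eta)$.*

**Proposition 2.1.** *A point $x\in\mathbf{cl}A$ is a stable infimal point if and only if for each $\varepsilon>0$ there is $\delta>0$ such that*
$$A'\cap B_\delta(x)\subset\mathbf{proxmin}_C(A'\mid\varepsilon)\quad\text{whenever } d_H(A,A')\le\delta .$$

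**Proof.** Suppose $r(A,x,3\delta)\le\varepsilon$. If $x'\in A'\cap B_\delta(x)$, $c\in C$ and $x'-c\in A'$, then $c\in D(A,x,3\delta)$, so $\|c\|\le\varepsilon$. Conversely, for $c\in D(A,x,\delta)$, the condition applied to $A'=A\cup\{x,x-c\}$ gives $\|c\|\le\varepsilon$. ∎

**Definition 2.3.** A *continuous family* over a metric space $(P,d)$ is a family $(A_p)_{p\in P}$ of nonempty bounded convex subsets of $X$ such that $d_H(A_q,A_p)\to0$ as $q\to p$. A *continuous selection* of sets $(S_p)$ is a continuous map $x:P\to X$ with $x(p)\in S_p$ for all $p$.

**Lemma 2.2.** *Let $(A_p)$ be a continuous family of open sets, and let $x$ be a continuous selection of $(\mathbf{StInf}A_p)$. For each $\varepsilon>0$ there is a continuous selection $y$ of $(\mathbf{proxmin}_C(A_p\mid\varepsilon))$ with $\|y(p)-x(p)\|\le\varepsilon$.*

**Proof.** Let $\delta(p)$ be the supremum of those $\delta\in(0,\varepsilon]$ for which $r(A_p,x(p),\delta)\le\varepsilon$. By Lemma 2.1(ii), this function is locally bounded away from $0$. The convex set
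$$G_p=\{y\in A_p\mid\|y-x(p)\|<\delta(p)\}$$
consists of ε-approximately efficient points.

If $B_\rho(y)\subset A_p$ and $d_H(A_p,A_q)<\rho$, then $y\in A_q$ by the separation theorem. Hence each $p$ has a neighborhood on which the sets $G_q$ have a common point. A partition of unity gives a continuous selection of $(G_p)$. ∎

**Definition 2.4.** The cone $C$ is *fully regular* [10] if every norm-bounded increasing sequence converges. It has a *bounded base* if some $f\in X^*$ satisfies $f(c)\ge\|c\|$ for all $c\in C$.

A cone with a bounded base is fully regular. For a fully regular cone there is $\kappa\ge1$ such that
$$0\le_C a\le_C b\quad\Longrightarrow\quad\|a\|\le\kappa\|b\|. \tag{2.1}$$
Otherwise we could find $a_n,a_n'\in C$ with $\|a_n\|=1$ and $\|a_n+a_n'\|\le2^{-n}$. The series $a_1+a_1'+a_2+a_2'+\cdots$ would then diverge with bounded partial sums.

**Definition 2.5.** A *null system* in $C$ is a nonempty collection $\mathcal F$ of nonempty sets of unit vectors of $C$ with the following property. For every $F\in\mathcal F$ and $\rho>0$ there are finitely many $F_1,\dots,F_m\in\mathcal F$, all contained in $F$, such that
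$$\operatorname{dist}(0,\operatorname{conv}\{c_1,\dots,c_m\})<\rho\quad\text{for every choice of } c_k\in F_k. \tag{2.2}$$

By separation, (2.2) implies that the same distance is at most $\rho$ whenever $c_k\in\operatorname{conv}F_k$. Indeed, a norm-one functional exceeding $\rho$ at a point of $\operatorname{conv}F_k$ exceeds $\rho$ at a point of $F_k$.

**Remark 2.1.** The definition is modeled on Riemann sums. Suppose that $C$ is pointed and that $g:[0,1]\to C$ is Riemann integrable with integral $0$, while $\|g\|=1$ on a dense set $T$. Then the sets $g(I\cap T)$, with $I$ a nondegenerate subinterval, form a null system. Related conditions occur in the study of the Lebesgue property of Banach spaces [6, 8]. In (2.2), however, the weights may depend on the chosen vectors.

## 3. Existence of Continuous Selections

In this section $C$ is fully regular and $(A_p)$ is a continuous family. We use Michael's theorem [12]: a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection.

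Put $\delta_n=2^{-n-1}$, and let $x_0$ be a continuous selection of $(\mathbf{cl}A_p)$. Given $x_n$, let $u_n$ be any continuous selection of
$$D_n(p):=D(A_p,x_n(p),\delta_n).$$
Apply Michael's theorem to $p\mapsto\mathbf{cl}\big(A_p\cap(x_n(p)-u_n(p)+\delta_nU)\big)$. This gives a continuous selection $x_{n+1}$ of $(\mathbf{cl}A_p)$ with
$$\|x_n(p)-u_n(p)-x_{n+1}(p)\|\le\delta_n. \tag{3.1}$$

**Lemma 3.1.** *For each $p$, the series $w_n(p)=\sum_{k\ge n}u_k(p)$ converge, $x_n(p)$ tends to a point $x(p)\in\mathbf{cl}A_p$, and*
$$\|x_n(p)-w_n(p)-x(p)\|\le2\delta_n. \tag{3.2}$$
*The map $x$ is continuous at every $p$ for which $x(p)\in\mathbf{StInf}A_p$.*

**Proof.** By (3.1) and the boundedness of $A_p$, the partial sums of $\sum u_k(p)$ are bounded. Full regularity gives convergence, and (3.2) follows by summing (3.1).

For $q\in P$, put $\sigma=3\delta_n+d_H(A_p,A_q)+\|x_n(q)-x(p)\|$. By (3.2) and Lemma 2.1(ii),
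$$w_n(q)\in D(A_q,x_n(q),3\delta_n)\subset D(A_p,x(p),\sigma).$$
Hence $\|x(q)-x(p)\|\le r(A_p,x(p),\sigma)+\sigma$. We make $\sigma$ small by taking first $n$ large and then $q$ near $p$. ∎

It remains to choose the $u_n$ so that the limits are stable. The difficulty is that an average of many large improvements may be very small. The next lemma controls this cancellation.

Give $P\times X$ the sum metric. Let $Z$ be the set of pairs $z=(p,x)$ with $x\in\mathbf{cl}A_p\setminus\mathbf{StInf}A_p$, and write $D(z,\delta)=D(A_p,x,\delta)$.

**Definition 3.1.** Let $\gamma>0$. A set $Y\subset Z$ is *γ-coherent* if for all $z_1,\dots,z_m\in Y$ and $\delta>0$ there are $c_k\in D(z_k,\delta)$ such that
$$\operatorname{dist}(0,\operatorname{conv}\{c_k\mid k\in I\})\ge\gamma$$
for every nonempty $I$ with $\operatorname{diam}\{z_k\mid k\in I\}<\gamma$. A set is *σ-coherent* if it is a countable union of sets each of which is γ-coherent for some $\gamma$.

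Coherence passes to subsets and to smaller $\gamma$. A union of γ-coherent sets at mutual distances at least $\gamma$ is γ-coherent.

**Lemma 3.2.** *If $C$ has no null system, then $Z$ is σ-coherent.*

**Proof.** It suffices to treat, for each $\varepsilon>0$, the set
$$Z_\varepsilon=\{(p,x)\in Z\mid r(A_p,x,\delta)>\varepsilon\text{ for all }\delta>0\}.$$
Let $\mathcal O$ be the collection of open sets $O\subset P\times X$ for which $Z_\varepsilon\cap O$ is σ-coherent, and let $W$ be its union.

We first show that $Z_\varepsilon\cap W$ is σ-coherent, by the argument used in Stone's paracompactness theorem. Well-order $\mathcal O$. Let $V_{O,n}$ consist of the points that lie in no earlier member of $\mathcal O$ and whose open $2^{-n}$-ball lies in $O$. These sets cover $W$, and for fixed $n$ their mutual distances are at least $2^{-n}$. Write $Z_\varepsilon\cap V_{O,n}=\bigcup_iY_{O,n,i}$ with coherent pieces. For fixed $n,i,l$, the union over $O$ of those $Y_{O,n,i}$ that are $(1/l)$-coherent is $\min\{2^{-n},1/l\}$-coherent. This proves the assertion.

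Suppose that $Z'=Z_\varepsilon\setminus W$ is nonempty. For $z\in Z'$, and for open sets $O$ meeting $Z'$, put
$$E(z,\delta)=\{c\in C\mid\|c\|=1,\ \varepsilon c\in D(z,\delta)\},\qquad E(O,\delta)=\bigcup_{z\in O\cap Z'}E(z,\delta).$$
These sets are nonempty by Lemma 2.1(i). We claim that the sets $E(O,\delta)$ form a null system.

Fix $O$, $\delta$ and $\rho>0$. The set $O\cap Z'$ is not $\varepsilon\rho$-coherent, since otherwise $O\in\mathcal O$. Hence there are $z_1,\dots,z_m\in O\cap Z'$ and $\delta'\in(0,\delta]$ such that the sets $E(z_k,\delta')$ satisfy (2.2). By Lemma 2.1(ii), each $z_k$ has an open neighborhood $O_k\subset O$ with $E(O_k,\delta'/2)\subset E(z_k,\delta')$. The sets $E(O_k,\delta'/2)$ are contained in $E(O,\delta)$ and satisfy (2.2). This proves the claim and contradicts the hypothesis. ∎

**Theorem 3.1.** *Let $C$ be fully regular and let $(A_p)_{p\in P}$ be a continuous family. Assume one of the following:*

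(a) *$P$ has finite covering dimension;*

(b) *$C$ has a bounded base;*

(c) *$P$ is separable and $C$ has no null system.*

*Then for every continuous selection $x_0$ of $(\mathbf{cl}A_p)$ and every continuous $\eta:P\to(0,\infty)$ there is a continuous selection $x$ of $(\mathbf{StInf}A_p)$ such that*
$$x_0(p)\in x(p)+B_{\eta(p)}(0)+C\qquad(p\in P). \tag{3.3}$$

**Proof.** Dividing $A_p$ and $x_0(p)$ by $\eta(p)$, we may assume $\eta=1$. Then (3.3) is (3.2) with $n=0$. By Lemma 3.1, it suffices to choose the $u_n$ so that every $x(p)$ is stable. Put
$$d_n(p,q)=d(p,q)+d_H(A_p,A_q)+\|x_n(p)-x_n(q)\|.$$

*Cases* (a) *and* (b). Fix $n$. For each $q$ choose $c_q\in D(A_q,x_n(q),\delta_n/2)$ with $2\|c_q\|\ge r(A_q,x_n(q),\delta_n/2)$. If $d_n(p,q)<\delta_n/2$, Lemma 2.1 gives $c_q\in D_n(p)$ and
$$r(A_p,x_n(p),3\delta_n)\le r(A_q,x_n(q),7\delta_n/2)\le14\|c_q\|.$$

Take a locally finite partition of unity $(\varphi_i)$ and points $q_i$ such that $\varphi_i(p)>0$ implies $d_n(p,q_i)<\delta_n/2$. In case (a) we may require that at most $\dim P+1$ of the functions are nonzero at any point, by Dowker's theorem on locally finite refinements. Put $u_n=\sum_i\varphi_ic_{q_i}$.

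In case (a), some $\varphi_i(p)$ is at least $1/(\dim P+1)$, and we apply (2.1). In case (b), we apply the functional $f$. In either case there is $K$, independent of $n$ and $p$, with
$$r(A_p,x_n(p),3\delta_n)\le K\|u_n(p)\|.$$
By (3.2) and Lemma 2.1(ii),
$$r(A_p,x(p),\delta_n)\le K\|u_n(p)\|+\|w_n(p)\|\longrightarrow0 .$$

*Case* (c). By Lemma 3.2, $Z=\bigcup_{i\ge1}Y_i$, where $Y_i$ is $\gamma_i$-coherent. Fix $n$ and $i$. Let $P_{n,i}$ be the set of $q$ for which there are $y_q\in X$ and $a_q\in C$ with
$$(q,y_q)\in Y_i,\qquad\|x_n(q)-a_q-y_q\|\le2\delta_n,\qquad\|x_n(q)-y_q\|<\gamma_i/8.$$
For such $q$, put $V_q=\{p\mid d_n(p,q)<\min(\delta_n,\gamma_i/8)\}$. By Lemma 2.1,
$$\tfrac14(a_q+c)\in D_n(p)\qquad\text{for } p\in V_q \text{ and } c\in D(A_q,y_q,\delta_n). \tag{3.4}$$

If $P_{n,i}$ is empty, put $v_{n,i}=0$. Otherwise the open sets $V_q$ cover its closure. Since $P$ is separable, there are $q_1,q_2,\ldots\in P_{n,i}$ and a locally finite sequence of continuous functions $\varphi_k\ge0$ such that $\varphi_k$ vanishes outside $V_{q_k}$ and $\sum\varphi_k\le1$, with equality on $P_{n,i}$. Put
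$$g=\sum_kk\varphi_k,\qquad\psi_m=\max\{0,1-|g-m|\}\quad(m\ge0).$$
For each $m$, apply Definition 3.1, with $\delta=\delta_n$, to the pairs $(q_k,y_{q_k})$, $k\le2m+1$. Call the resulting vectors $c_{m,k}$, and define
$$v_{n,i}=\frac14\sum_{m\ge0}\psi_m\sum_{k\le2m+1}\varphi_k\,(a_{q_k}+c_{m,k}).$$
By (3.4) and Lemma 2.1(i), this is a continuous selection of $(D_n(p))$. So is $u_n:=\sum_{i=1}^n2^{-i}v_{n,i}$.

Let $i\le n$ and $p\in P_{n,i}$, and choose $m$ with $|g(p)-m|\le1/2$. Then $\psi_m(p)\ge1/2$. Also $\sum_{k\le2m+1}\varphi_k(p)\ge1/2$, because the remaining terms have sum at most $g(p)/(2m+2)$. The pairs $(q_k,y_{q_k})$ with $\varphi_k(p)>0$ lie within $\gamma_i/4$ of $(p,x_n(p))$. Coherence therefore gives
$$\Big\|\sum_{k\le2m+1}\varphi_k(p)c_{m,k}\Big\|\ge\gamma_i/2 .$$
All other terms of $u_n(p)$ belong to $C$, so (2.1) yields
$$\kappa\|u_n(p)\|\ge2^{-i-4}\gamma_i. \tag{3.5}$$

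If $x(p)$ were not stable, then $(p,x(p))\in Y_i$ for some $i$. By Lemma 3.1, $p\in P_{n,i}$ for all large $n$. Then (3.5) would contradict $u_n(p)\to0$. ∎

Formula (3.3) is a parametric form of the approximate domination property in [16], and it needs no compactness. It has the following consequence for a single set.

**Corollary 3.1.** *Let $C$ be fully regular and let $A$ be nonempty, bounded and convex. Then $\mathbf{StInf}A$ is nonempty and pathwise connected, and all its homotopy groups vanish.*

**Proof.** Nonemptiness is Theorem 3.1 for a one-point space. Let $g$ map the unit sphere of $\boldsymbol R^k$, $k\ge1$, continuously into $\mathbf{StInf}A$. By convexity, $g$ extends to a continuous map $x_0$ from the closed ball into $\mathbf{cl}A$. Apply Theorem 3.1 on the open ball, with $A_p=A$ and $\eta(p)=1-|p|$.

For $p_0$ on the sphere, put $\sigma=2\eta(p)+\|x_0(p)-g(p_0)\|$. By (3.3),
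$$\|x(p)-g(p_0)\|\le r(A,g(p_0),\sigma)+\sigma,$$
which tends to $0$ as $p\to p_0$. Thus $x$ extends $g$ continuously. ∎

**Remark 3.1.** For the usual order in $\boldsymbol R^n$, Peleg [14] proved contractibility of the efficient set of a closed convex set. Corollary 3.1 is false with $\mathbf{Min}A$ in place of $\mathbf{StInf}A$: the efficient set of a weakly compact convex subset of $\ell_2$ can have an isolated point and other points as well [4].

## 4. Families without Continuous Selections

**Proposition 4.1.** *If $C$ is not fully regular, there are $\varepsilon>0$ and a nonempty bounded open convex set $A$ with $\mathbf{proxmin}_C(A\mid\varepsilon)=\emptyset$.*

**Proof.** There are $\varepsilon>0$ and a bounded increasing sequence $(s_n)$ with $\|s_{n+1}-s_n\|>2\varepsilon$. Put $A=U-\operatorname{conv}\{s_n\mid n\ge1\}$. Let $x=u-\sum_{k\le m}\mu_ks_k\in A$, with $u\in U$ and convex weights $\mu_k$. Then $u-s_m$ and $u-s_{m+1}$ belong to $A\cap(x-C)$, and they are more than $2\varepsilon$ apart. ∎

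Now let $C$ be fully regular with a null system $\mathcal F$, and put $\rho_j=2^{-2j-3}/\kappa$. By Definition 2.5, we can construct a finitely branching rooted tree $\mathcal T$ without leaves, and sets $F_t\in\mathcal F$ for $t\in\mathcal T$, as follows. If $s$ has height $j-1$, the sets attached to its children are contained in $F_s$ and satisfy (2.2) with $\rho=\rho_j$.

We write $|t|$ for the height of $t$, and $t|j$ for its ancestor of height $j$. The same notation is used for infinite branches.

Let $Q$ be the Hilbert cube of all $p=(p_t)_{|t|\ge1}$ with $0\le p_t\le1$. Define
$$R_t(p)=1+\sum_{j=1}^{|t|}2^{1-j}p_{t|j},\qquad A_p=\operatorname{conv}\bigcup_{t\in\mathcal T}\big(-F_t+R_t(p)U\big). \tag{4.1}$$
Each $A_p$ is an open convex subset of $4U$. The family is continuous, because the levels of the tree are finite and
$$d_H(A_p,A_q)\le\sum_{j\ge1}2^{1-j}\max_{|t|=j}|p_t-q_t|.$$

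**Lemma 4.1.** *For every continuous selection $x$ of the family (4.1) there are $p\in Q$, an infinite branch $\tau$, an integer $n$ and $\beta\in(1/2,1]$ such that $p_{\tau|j}=1$ for all $j\ge1$ and*
$$x(p)\in(1-\beta)A_p+\beta R_{\tau|n}(p)\,U. \tag{4.2}$$

**Proof.** *Step 1: continuous coefficients.* A point $y$ belongs to $A_p$ exactly when there is a finitely supported probability $\mu$ on the pairs $(t,c)$, $c\in F_t$, such that
$$\Big\|y+\sum\mu(t,c)\,c\Big\|<\sum\mu(t,c)R_t(p). \tag{4.3}$$
This condition is open in $(y,p)$ and convex in $\mu$. Since $Q$ is compact, a finite partition of unity gives probabilities $\mu_p$, continuous in $p$ and supported by one finite set $\Omega$, which satisfy (4.3) with $y=x(p)$.

Let $J\ge1$ bound the heights occurring in $\Omega$. Enlarge $\Omega$ so that it contains a pair for every node of height at most $J$. After mixing in a small multiple of the uniform probability on $\Omega$, we may assume that every $\mu_p$ is positive on $\Omega$. By compactness, (4.3) is preserved.

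*Step 2: a fixed point.* For $1\le|t|\le J$, let $m_t(p)$ be the $\mu_p$-mass of the pairs whose node is $t$ or a descendant of $t$. Let $g_t(p)$ be the sum of $\mu_p(\cdot,c)\,c$ over these pairs. Then $m_t>0$ and $g_t/m_t\in\operatorname{conv}F_t$.

Let $|s|=j-1<J$, and let $t$ run over the children of $s$. By the observation after Definition 2.5 and a partition of unity, there are continuous functions $\lambda_t\ge0$ on $Q$ with
$$\sum_t\lambda_t=1,\qquad\Big\|\sum_t\lambda_t\,g_t/m_t\Big\|<2\rho_j .$$
Put $M_s=\sum_tm_t$ and
$$\theta_t=\min\{1,\max\{0,\ 2M_s\lambda_t/m_t-1\}\}.$$
For $|t|>J$, put $\theta_t=1$.

The map $\theta=(\theta_t)$ sends $Q$ continuously into one of its finite-dimensional faces. By Brouwer's theorem it has a fixed point $p$, at which all functions are evaluated from now on.

Since $\sum_tM_s\lambda_t=\sum_tm_t$, every node has a child $t$ with $p_t=1$. This gives the branch $\tau$.

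If $1\le|t|\le J$ and $p_t>0$, then $m_t<2M_s\lambda_t$, where $s$ is the parent of $t$. Hence, for $1\le j\le J$,
$$\sum_{|t|=j,\ p_t>0}g_t\ \le_C\ 2\sum_{|s|=j-1}M_s\sum_{t\text{ child of }s}\lambda_t\,g_t/m_t . \tag{4.4}$$
The right side has norm at most $4\rho_j$, because the numbers $M_s$ on one level have sum at most $1$.

*Step 3: absorbing most of the mass.* For $|t|\le J$, let $j(t)$ be the least $j\ge1$ such that $j>|t|$ or $p_{t|j}=0$. With $n=J+1$, we have $j(t)\le n$ and
$$R_t(p)+2^{1-j(t)}\le R_{\tau|n}(p). \tag{4.5}$$
Let $\beta_j$ be the $\mu_p$-mass of the pairs with $j(t)=j$, and let $G_j$ be the sum of $\mu_p(t,c)\,c$ over them. Clearly $\|G_1\|\le\beta_1$. For $j\ge2$, these pairs satisfy $|t|\ge j-1$ and $p_{t|(j-1)}>0$. Thus (4.4) and (2.1) give
$$\|G_j\|\le4\kappa\rho_{j-1}=2^{1-2j}.$$

Call $j$ *good* if $\|G_j\|\le2^{1-j}\beta_j$. The index $1$ is good, and every index that is not good satisfies $\beta_j<2^{-j}$. Therefore the sum $\beta$ of the $\beta_j$ over the good indices exceeds $1/2$.

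Let $\sum'$ denote summation over the pairs for which $j(t)$ is not good. By (4.3) and (4.5),
$$\Big\|x(p)+\sum\nolimits'\mu_p(t,c)\,c\Big\|<\sum\mu_p(t,c)R_t(p)+\sum_{j\text{ good}}2^{1-j}\beta_j\le\sum\nolimits'\mu_p(t,c)R_t(p)+\beta R_{\tau|n}(p).$$
The pairs in $\sum'$ have mass $1-\beta$, so (4.2) follows. ∎

**Theorem 4.1.** *If $C$ is fully regular and has a null system, then the open sets (4.1) admit no continuous selection of $(1/2)$-approximately efficient points.*

**Proof.** Let $x$ be a continuous selection of $(A_p)$. Take $p,\tau,n,\beta$ from Lemma 4.1, and choose $c\in F_{\tau|n}$. Since $-c+R_{\tau|n}(p)U\subset A_p$, formula (4.2) gives $x(p)-\beta c\in A_p$. Here $\beta c\in C$ and $\|\beta c\|>1/2$. ∎

In a nonseparable space, the same construction applies to exact solutions of closed sets.

**Theorem 4.2.** *Let $\Gamma=\{0,1\}^{\boldsymbol N}$ and $1<q<\infty$, and order $\ell_q(\Gamma)$ by its positive cone. There is a continuous family of weakly compact convex sets over the Hilbert cube which has no continuous selection of efficient points, nor of ε-approximately efficient points for any $\varepsilon<1/2$.*

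**Proof.** The cone is fully regular. The sets $\{e_\omega\mid\omega\in K\}$, where $K$ runs over the cylinders of $\Gamma$, form a null system, since an average of $m$ distinct unit basis vectors has norm $m^{1/q-1}$. We use the sets $\mathbf{cl}A_p$ from (4.1).

Let $x$ be a continuous selection of them, and fix $c_0$ in the set attached to the root. The maps $(1-1/k)x-c_0/k$ are continuous selections of $(A_p)$. Lemma 4.1 gives parameters $p^k$, branches $\tau^k$ and numbers $\beta^k$. Along a subsequence, they converge to $p$, $\tau$ and $\beta\ge1/2$. Then $p_{\tau|j}=1$ for all $j\ge1$, and
$$x(p)\in\mathbf{cl}\big((1-\beta)A_p+3\beta U\big).$$
Nested cylinders have a common point, so there is $c\in\bigcap_jF_{\tau|j}$. Since $R_{\tau|j}(p)\to3$, we have $-c+3U\subset A_p$. Hence $x(p)-\beta c\in\mathbf{cl}A_p$, where $\|\beta c\|\ge1/2$. ∎

**Remark 4.1.** No such obstruction arises for Loridan's solutions. Let $e\in C$ with $-e\notin C$, and take $f\in X^*$ nonnegative on $C$ with $f(e)=1$. No point of the convex set $\{y\in A_p\mid f(y)<\inf f(A_p)+\varepsilon\}$ can be improved by $\varepsilon e$. For open $A_p$, these sets have a continuous selection, as in Lemma 2.2. The obstruction thus comes from excluding the pathological points.

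## 5. Characterization of the Ordering Cones

**Theorem 5.1.** *For a closed convex cone $C$ in a real Banach space, the following are equivalent:*

(i) *$C$ is fully regular;*

(ii) *every continuous family over a metric space of finite covering dimension has a continuous selection of stable infimal points;*

(iii) *every continuous family of open sets over such a space has, for each $\varepsilon>0$, a continuous selection of ε-approximately efficient points.*

**Proof.** Theorem 3.1(a) gives (i)⇒(ii), Lemma 2.2 gives (ii)⇒(iii), and Proposition 4.1 gives (iii)⇒(i). ∎

**Theorem 5.2.** *For a closed convex cone $C$ in a real Banach space, the following are equivalent:*

(i) *$C$ is fully regular and has no null system;*

(ii) *every continuous family over a separable metric space has a continuous selection of stable infimal points;*

(iii) *every continuous family of open sets over the Hilbert cube has, for each $\varepsilon>0$, a continuous selection of ε-approximately efficient points.*

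**Proof.** Theorem 3.1(c) gives (i)⇒(ii), and Lemma 2.2 gives (ii)⇒(iii). Assume (iii). Proposition 4.1, applied to a constant family, shows that $C$ is fully regular. Theorem 4.1 then excludes a null system. ∎

**Corollary 5.1.** *If $X$ is superreflexive, the conditions of Theorem 5.2 hold if and only if $C$ has a bounded base.*

**Proof.** Sufficiency is Theorem 3.1(b). Suppose that $C$ is fully regular, and hence pointed, but has no bounded base. Let $S$ be the set of unit vectors of $C$.

By separation, $0$ belongs to the weakly compact set $\mathbf{cl}\operatorname{conv}S$. It is an extreme point of this set, because $C$ is pointed. By Milman's theorem, $0$ lies in the weak closure of $S$. By reflexivity, $S$ contains a weakly null sequence, and hence a basic sequence $(c_k)$.

By James [9], a normalized basic sequence in a superreflexive space satisfies
$$\Big\|\sum a_kc_k\Big\|\le K\Big(\sum|a_k|^q\Big)^{1/q}$$
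for some $K$ and some $q>1$. An average of $m$ distinct terms therefore has norm at most $Km^{1/q-1}$. Every infinite set of indices splits into $m$ infinite sets, so the infinite subsets of $\{c_k\}$ form a null system. ∎

In particular, the positive cones of $\ell_q$ and $L_q[0,1]$, $1<q<\infty$, satisfy the conditions of Theorem 5.1 but not those of Theorem 5.2. Superreflexivity cannot be replaced by reflexivity in Corollary 5.1.

**Example 5.1.** Let $X$ be Tsirelson's space in the form given in [5], with its positive cone. It is reflexive and has a normalized 1-unconditional basis. Moreover,
$$\|x\|\ge\frac12\sum_{k=1}^m\|E_kx\|$$
for successive intervals $m\le E_1<\dots<E_m$, where $E_kx$ denotes restriction to $E_k$. The cone is fully regular because the basis is boundedly complete and unconditional. It has no bounded base because the basis is weakly null.

Suppose that $\mathcal F$ is a null system. For each $F\in\mathcal F$ and each $N$, some $c\in F$ has norm greater than $1/2$ on the coordinates beyond $N$. Otherwise the first $N$ coordinates of every point of $\operatorname{conv}F$ would have sum at least $1/2$. All these points would then have norm at least $1/(2N)$, contrary to (2.2).

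Given $F_1,\dots,F_m\in\mathcal F$, we can therefore choose $c_k\in F_k$ and intervals $m\le E_1<\dots<E_m$ with $\|E_kc_k\|>1/2$. By positivity, every convex combination of the $c_k$ has norm at least $1/4$. This contradicts (2.2). Hence the cone satisfies the conditions of Theorem 5.2.

## 6. Conclusions

For closed convex cones and Hausdorff continuous families of bounded convex sets, we have determined when the vector infimum and its approximate solutions can be chosen continuously. The results are as follows:

(i) over finite-dimensional metric spaces, stable infimal points, and ε-approximately efficient points of open sets, can always be chosen continuously exactly when the cone is fully regular;

(ii) over separable metric spaces, the only further obstruction is a null system, and it already appears over the Hilbert cube;

(iii) under these conditions, the stable infimal points can be chosen to dominate any continuous feasible selection up to a prescribed error;

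(iv) a bounded base is necessary for the choice in (ii) in superreflexive spaces, but not in all reflexive spaces.

Theorem 4.2 uses a nonseparable space. We have not decided whether ordinary efficient points of closed bounded convex subsets of the separable space $\ell_2$ can always be chosen continuously.
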